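# The Exploratory Kelly Amount Problem for General Utilities and Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy-regularized Kelly amount problem was solved by Jiang, Saunders and Weng for log-utility, one geometric Brownian stock and a deterministic temperature. We prove that it has a unique solution for general utilities in incomplete, non-Markovian markets with $n$ stocks, jumps, convex constraints and a random temperature $\lambda$. Without jumps and constraints, the solution is Gaussian for every utility. Exploration costs at most $D=n\mathbb E\int_0^T\lambda_t\,dt$ in expected utility, and at most $\log(1+D)$ under the Kelly criterion. Both bounds are sharp. Under the Kelly criterion we also give the solution explicitly.

*Keywords:* Kelly criterion; utility maximization; entropy regularization; reinforcement learning; optimal transport.

*JEL Classification:* G11, C61

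## 1. Introduction

An investor in the model of Merton (1971) trades to maximize the expected utility of terminal wealth. The logarithmic case is the Kelly criterion. In the reinforcement learning (RL) formulation of Wang *et al.* (2020), the investor draws positions from a control distribution and is rewarded for its entropy at a rate called the temperature. One then asks whether an optimal distribution exists, what it looks like, and how much utility it gives up.

Jiang *et al.* (2022, Theorem 3.2) answer these questions when the control is the amount invested, the utility is logarithmic, and the single stock is a geometric Brownian motion. For a deterministic temperature $\lambda$, the optimal distribution is Gaussian, and the expected log-return falls by $\frac12\log(1+\int_0^T\lambda_t\,dt)$. They leave multiple stocks, other utilities and other price processes for future research.

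Later work has treated several specific preferences. Chau *et al.* (2024) solve constrained problems for logarithmic and quadratic utility, and Bender and Thuan (2023) solve a mean-variance problem with Lévy jumps. When entropy is measured on the *portion* of wealth invested, the value is infinite for the utility $x^p/p$ with $0<p<1$ (Chen and Gu 2025, Proposition 2.1; Dai *et al.* 2026, Proposition 1). This has been remedied by a wealth-dependent temperature (Chen and Gu 2025, Li *et al.* 2026) and by recursive weights (Dai *et al.* 2026, Nguyen and Nkuize 2026). Li *et al.* (2026) also cover log-utility with several stocks and constant coefficients. These remedies use a Markovian market and the homogeneity of the utility.

We keep the additive objective and the amount control of Jiang *et al.* (2022), and extend their theorem in three ways.

First, we prove existence and uniqueness for general utilities, without a Markov structure or a small temperature. For power utility, the exploratory value is finite exactly when the classical value is. Gaussian exploration is optimal for every utility in continuous unconstrained markets.

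Second, we bound the cost of exploration by a quantity that depends on neither the utility nor the market coefficients, and we show that the bound is sharp.

Third, we solve the Kelly case explicitly with jumps, constraints and a random temperature. The formula of Jiang *et al.* (2022) turns out to be the smallest cost possible in their market for a given expected total temperature. The supremum of the cost is exactly twice as large.

Our method combines several known ideas. We represent control distributions by the maps of Brenier (1991), in which entropy is concave (McCann 1997; Ambrosio *et al.* 2008, Chapter 9). The model of sampling noise follows Bender and Thuan (2024). Convex combinations and uniform integrability are used as in Delbaen and Schachermayer (1994) and Kramkov and Schachermayer (2003). Their results concern terminal wealth, whereas entropy depends on the policy itself, so we prove a compactness result for policies. The cost bound is analogous to the duality gap of a logarithmic barrier method (Boyd and Vandenberghe 2004, Chapter 11). The Kelly solution builds on the pointwise growth maximization of Goll and Kallsen (2000) and the reweighting of random clocks in Kardaras (2010).

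Section 2 sets up the classical problem. Section 3 formulates the exploratory problem and states the main theorem. Section 4 treats the Kelly criterion and sharpness, and section 5 concludes. All proofs are in Appendix A.

## 2. Classical Amount Problem

Market information is a filtration $\mathbb G=\{\mathcal G_t\}_{0\le t\le T}$ satisfying the usual conditions, with $\mathcal G_0$ trivial. The discounted cumulative returns of $n$ stocks follow

$$dR_t=\sigma_t(\rho_t\,dt+dW_t)+\int_{\mathbb R^n}y\,\big(\mu(dt,dy)-\nu_t(dy)\,dt\big).\tag{1}$$

Here $W$ is an $n$-dimensional Brownian motion, and $\mu$ is the jump measure of $R$, with compensator $\nu_t(dy)\,dt$. The vector $\rho$ and the symmetric positive definite matrix $\sigma$ are predictable. The filtration may be larger than that of $R$.

Time integrals without limits run over $[0,T]$, and "a.e." refers to $\mathbb P\otimes dt$. An expectation is $-\infty$ if the negative part is not integrable. We write $\mathcal E$ for the stochastic exponential.

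**Assumption 1.** Almost surely $\int(|\rho_t|^2+|\sigma_t|^2)\,dt<\infty$. Moreover, $\int yy^\top\nu_t(dy)\le\kappa_t\sigma_t^2$ for a predictable $\kappa\ge0$ with $\sup_t\kappa_t<\infty$ almost surely.

Put $Z=\mathcal E(-\int_0^\cdot\rho\cdot dW)$. We do not require $Z$ to be a true martingale.

Portions of wealth must lie in a closed convex set $C\subseteq\mathbb R^n$ containing $0$. In terms of wealth and amounts, this constraint is the closed convex cone

$$\widehat C=\text{closure of }\{(x,xz):x>0,\ z\in C\}.$$

Since $(1,0)\in\widehat C$, adding cash preserves the constraint. A *classical strategy* with initial wealth $x>0$ is a $\mathbb G$-predictable process $w$ such that $\int|\sigma_tw_t|^2dt<\infty$, the wealth $X^w=x+\int_0^\cdot w\cdot dR$ is nonnegative, and $(X^w_t,w_t)\in\widehat C$ a.e.

The utility $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and continuously differentiable. Both $U$ and $U'$ are extended to $0$ by their limits. The classical value is

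$$V^c(x)=\sup_w\mathbb E[U(X_T^w)].$$

**Assumption 2.** $V^c(x)/x\to0$ as $x\to\infty$.

This is the standard condition of Kramkov and Schachermayer (2003). It holds if $U$ is bounded above. For logarithmic and power utilities, scaling shows that it is equivalent to $V^c<\infty$.

## 3. Exploratory Amount Problem

### 3.1. *Motivation*

Classical existence proofs average strategies, which averages their wealth processes. Mixing two control distributions does not have this effect. We therefore average the maps that generate the samples.

Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$. Write $\langle\cdot,\cdot\rangle_\gamma$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma;\mathbb R^n)$. Let $\mathcal K$ be the closed convex cone of gradients of convex functions in this space.

By Brenier's theorem, every distribution $\pi$ with finite second moment is the law of $u(\xi)$, $\xi\sim\gamma$, for exactly one $u\in\mathcal K$. For $n=1$ this is sampling by the quantile function. The map $u\mapsto\pi$ is a continuous bijection onto the quadratic Wasserstein space, so its inverse is Borel. We may thus identify predictable control distributions with predictable $\mathcal K$-valued processes. Put

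$$\bar u=\int u\,d\gamma,\qquad h(u)=-\int_{\mathbb R^n}\pi(a)\log\pi(a)\,da,$$

with $h(u)=-\infty$ if $\pi$ has no density.

### 3.2. *Exploratory Wealth Process*

Let $e_0(\xi)=\xi/\sqrt n,\ e_1,e_2,\dots$ be an orthonormal basis of the mean-zero elements of $L^2(\gamma;\mathbb R^n)$. Take Brownian motions $B^0,B^1,\dots$ and variables $\xi_1,\xi_2,\dots$ with law $\gamma$, independent of each other and of $\mathcal G_T$. Let $T_1,T_2,\dots$ be $\mathbb G$-stopping times with disjoint graphs that enumerate the jumps of $R$.

Let $\mathbb F$ be the usual augmentation of the filtration that contains $\mathbb G$, observes the $B^i$, and reveals $\xi_j$ at time $T_j$. By independence, $\mathbb G$-martingales remain $\mathbb F$-martingales, and $\xi_j$ is independent of $\mathcal G_T\vee\mathcal F_{T_j-}$. Hence $\sum_j\delta_{(T_j,\Delta R_{T_j},\xi_j)}$ has compensator $\nu_t(dy)\gamma(d\xi)\,dt$. Denote the compensated measure by $\tilde\mu$.

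A *policy* is an $\mathbb F$-predictable $\mathcal K$-valued process $u$ with $Q^u:=\int\|\sigma_tu_t\|^2dt<\infty$ almost surely. Its wealth is

$$X^u_t=x+\int_0^t\bar u_s\cdot dR_s+N^u_t,\tag{2}$$

where the sampling noise is

$$N^u_t=\sum_{i\ge0}\int_0^t\langle\sigma_su_s,e_i\rangle_\gamma\,dB^i_s+\int_0^t\!\!\int(u_s(\xi)-\bar u_s)\cdot y\;\tilde\mu(ds,dy,d\xi).$$

If $\pi_t$ is the law of $u_t$, then $X^u$ has drift $\int a\cdot\sigma_t\rho_t\,\pi_t(da)$ and continuous variance rate $\int|\sigma_ta|^2\pi_t(da)$. Each market jump hits a fresh draw from $\pi_t$. For one stock without jumps, these are the coefficients in equation (6) of Jiang *et al.* (2022).

The local martingale part $M^u=X^u-x-\int_0^\cdot\sigma\bar u\cdot\rho\,dt$ is linear in $u$ and satisfies

$$d[M^u]^c_t=\|\sigma_tu_t\|^2dt,\qquad d\langle M^u\rangle_t\le(1+\kappa_t)\|\sigma_tu_t\|^2dt.\tag{3}$$

A policy is *admissible*, written $u\in\mathcal A(x)$, if $X^u\ge0$ and $(X^u_t,u_t(\xi))\in\widehat C$ for $\mathbb P\otimes dt\otimes\gamma$-almost every point. The set $\{(x,u):u\in\mathcal A(x)\}$ is a convex cone, and $\mathcal A(x)$ increases with $x$. Classical strategies are the admissible policies that are $\mathbb G$-predictable and constant in $\xi$.

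### 3.3. *Optimal Exploration and Its Cost*

The temperature is a $\mathbb G$-predictable process $\lambda>0$. The exploratory amount problem is

$$V(x)=\sup_{u\in\mathcal A(x)}J(u),\qquad J(u)=\mathbb E[U(X^u_T)]+\mathbb E\int\lambda_th(u_t)\,dt.\tag{4}$$

Put

$$\Lambda=\int\lambda_t\,dt,\qquad D=n\,\mathbb E[\Lambda].$$

The last assumption keeps the entropy term finite. It does not involve $U$.

**Assumption 3.** We have $\mathbb E\int\lambda_t\big(1+|\log\lambda_t|+|\log\det\sigma_t|+|\log Z_t|\big)dt<\infty$, and some admissible policy satisfies $\mathbb E\int\lambda_th(u_t)\,dt>-\infty$.

If $\nu=0$ and $C=\mathbb R^n$, the second requirement follows from the first: take $u_t=xe^{B^0_t-t/2}\sigma_t^{-1}e_0$.

Both requirements also hold if $\lambda,\rho,\sigma,\sigma^{-1},\kappa$ are bounded, all return jumps are at least $-1$, and $C$ contains $\{z\ge0:\sum_iz_i\le\frac12\}$. In that case, draw the portions uniformly from this simplex and use $\log(1+a)\ge a-a^2$ for $a\ge-\frac12$.

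**THEOREM 3.1.** *Under Assumptions 1–3, for every $x>0$:*

*(a) Problem (4) has an optimal policy $u^*$, unique a.e. Write $X^*=X^{u^*}$.*

*(b) The value function is finite, nondecreasing and concave. If $\sup_{y>0}U'(y)/U'(2y)<\infty$, it is differentiable and*

$$xV'(x)=\mathbb E[X_T^*U'(X_T^*)]+D.$$

*(c) If $\nu=0$ and $C=\mathbb R^n$, the optimal control distribution is Gaussian. For a predictable scalar process $s>0$,*

$$\pi_t^*=\mathcal N\Big(\bar u_t^*,\ \frac{s_t^2}{n}\,\sigma_t^{-2}\Big),\qquad dX_t^*=\bar u_t^*\cdot dR_t+s_t\,dB^0_t.$$

*(d) Every classical strategy $w\in\mathcal A(x)$ with $\mathbb E[U(X^w_T)]>-\infty$ satisfies*

$$\mathbb E\big[U'(X_T^*)(X_T^w-X_T^*)\big]\le D.\tag{5}$$

*The cost of exploration obeys*

$$0\le\mathrm{Cost}:=V^c(x)-\mathbb E[U(X_T^*)]\le D.\tag{6}$$

*(e) If $U=\log$, then for every classical strategy $w\in\mathcal A(x)$,*

$$\mathbb E[X_T^w/X_T^*]\le1+D,\qquad\text{and hence}\qquad\mathrm{Cost}\le\log(1+D).\tag{7}$$

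*Products of the form $0\cdot\infty$ are read as $0$.*

*Proof.* See Appendix A.5. □

**COROLLARY 3.2.** *Let $U$ be logarithmic, or $U(x)=x^p/p$ with $0\ne p<1$. Under Assumptions 1 and 3, $V(x)$ is finite if and only if $V^c(x)$ is finite, and it is then attained.*

*Proof.* See Appendix A.5. □

*Remark 1.*

(a) The blow-up for $0<p<1$ described in the introduction comes from measuring entropy on portions. Large random portions drive wealth toward zero, and with it the amounts that can be randomized.

(b) By (7) and Markov's inequality, a given classical strategy beats the RL Kelly strategy by a factor $a$ with probability at most $(1+D)/a$.

(c) In continuous markets, sampling noise is often modeled by a single term $s_t\,dB^0_t$ with $s_t^2=\operatorname{tr}(\sigma_t^2\operatorname{Cov}\pi_t)$, as in Dai *et al.* (2026). The Gaussian policy $\bar u+s\sigma^{-1}e_0$ produces the same wealth with at least as much entropy. So Theorem 3.1(c) also solves the unconstrained amount problem in that model.

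## 4. Exploratory Kelly Problem

### 4.1. *Explicit Solution*

Let $U=\log$ and let $\Lambda$ be bounded. Define

$$m_t=\mathbb E[1+n\Lambda\mid\mathcal G_t],\qquad f_t=m_t-n\int_0^t\lambda_s\,ds=1+n\,\mathbb E\Big[\int_t^T\lambda_s\,ds\,\Big|\,\mathcal G_t\Big].$$

Define $\beta$ by $d\langle m,R\rangle_t=f_{t-}\sigma_t\beta_t\,dt$, where the bracket is taken with the martingale part of $R$. Let $\nu^f_t(dy)\,dt$ be the compensator of $(f_t/f_{t-})\,\mu(dt,dy)$. If $\Lambda$ is deterministic, then $\beta=0$ and $\nu^f=\nu$.

Put $\chi(a)=a-\log(1+a)$ for $a>-1$ and $\chi(a)=\infty$ otherwise. Define

$$g_t(a)=\sigma_ta\cdot(\rho_t+\beta_t)-\frac12|\sigma_ta|^2-\int\chi(a\cdot y)\,\nu_t^f(dy),\qquad\Psi_t=\int_Ce^{f_{t-}g_t(a)/\lambda_t}\,da.$$

Let $g^0_t$ be the same function with $\beta$ replaced by $0$ and $\nu^f$ by $\nu$. It is the classical growth rate.

**THEOREM 4.1.** *Let Assumptions 1 and 3 hold, let $\Lambda$ be bounded, and suppose $\mathbb E\int(|\rho_t|^2+|\beta_t|^2)\,dt<\infty$. For $U=\log$:*

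*(a) The value function is*

$$V(x)=(1+D)\log x+\mathbb E\int\lambda_t\log\Psi_t\,dt.$$

*(b) The optimal policy is $u_t^*=X^*_{t-}z_t^*$, where $z^*_t\in\mathcal K$ samples the log-concave density*

$$\phi_t(a)=\Psi_t^{-1}e^{f_{t-}g_t(a)/\lambda_t}\,\mathbf 1_C(a).$$

*(c) The optimal wealth is $X^*=x\,\mathcal E\big(\int_0^\cdot\sigma\bar z^*\cdot\rho\,dt+M^{z^*}\big)$.*

*(d) The expected terminal log-return is*

$$\mathbb E[\log X_T^*]=\log x+\mathbb E\int\!\!\int g_t^0(a)\phi_t(a)\,da\,dt.$$

*(e) If $\nu=0$ and $C=\mathbb R^n$, then*

$$\pi_t^*=\mathcal N\Big(X_t^*\sigma_t^{-1}(\rho_t+\beta_t),\ \frac{(X_t^*)^2\lambda_t}{f_{t-}}\,\sigma_t^{-2}\Big),\qquad\mathrm{Cost}=\frac12\,\mathbb E\int\Big(|\beta_t|^2+\frac{n\lambda_t}{f_t}\Big)dt.\tag{8}$$

*Proof.* See Appendix A.6. □

The condition on $\beta$ is automatic if $\Lambda$ is deterministic. It is also automatic if $\kappa$ is bounded, because $|\beta|^2dt\le(1+\kappa)\,d\langle m\rangle$.

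In case (e),

$$\lambda\log\Psi=\frac f2|\rho+\beta|^2+\frac{n\lambda}2\log\frac{2\pi\lambda}f-\lambda\log\det\sigma\quad\text{a.e.}$$

Taking $n=1$, constant coefficients and deterministic $\lambda$ recovers Theorem 3.2 of Jiang *et al.* (2022), with the wealth processes equal in law. The new term $\beta$ hedges the temperature: the investor moves wealth toward states in which more exploration lies ahead.

### 4.2. *The Cost under Specific Temperature Parameters*

**PROPOSITION 4.2.** *The upper bounds in (6) and (7) are sharp. More precisely:*

*(a) In the setting of Theorem 4.1(e), suppose $\mathbb G$ is generated by $W$. Then*

$$\tfrac12\log(1+D)\ \le\ \log(1+D)-\tfrac12\mathbb E[\log(1+n\Lambda)]\ \le\ \mathrm{Cost}\ \le\ \log(1+D).\tag{9}$$

*The cost equals $\frac12\log(1+D)$ if and only if $\Lambda$ is deterministic.*

*(b) If in addition $\sigma$ and $\rho$ are constant, the supremum of the cost over bounded temperatures with a given $D$ is $\log(1+D)$. If the utility may also vary, the supremum is $D$.*

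*(c) Fix a bounded deterministic temperature. Let $U=\log$, $\nu=0$, $\sigma=I$, $C=[0,\infty)^n$ and $\rho=-r(1,\dots,1)$. Then $\mathrm{Cost}\to\log(1+D)$ as $r\to\infty$.*

*Proof.* See Appendix A.7. □

## 5. Conclusion

When entropy is measured on amounts, exploration requires no condition on preferences beyond the classical one. The optimal policy exists and is unique, and it is Gaussian in the absence of jumps and constraints. Its cost is at most $D$ in general and at most $\log(1+D)$ under the Kelly criterion.

We have assumed a nondegenerate diffusion part, so pure-jump markets are not covered. For non-logarithmic utilities, we do not give the optimal mean and variance in closed form. Learning them from data is a question for further work.

## Appendix A: Proofs of Results

Write $\mathbb P_\lambda$ for the finite measure $\lambda_t\,dt\,d\mathbb P$, and put $c_n=\frac n2\log(2\pi e/n)$. For a policy $u$, define

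$$\tau_k(u)=T\wedge\inf\Big\{t:\int_0^t\big((1+\kappa_s)\|\sigma_su_s\|^2+|\rho_s|^2\big)ds\ge k\Big\}.\tag{A1}$$

Almost surely $\tau_k(u)=T$ for all large $k$. By (3), $M^u$ stopped at $\tau_k(u)$ is a square-integrable martingale, and $\sup_{t\le\tau_k(u)}|X^u_t|$ is integrable. Lemmas A.1–A.4 do not use Assumption 2.

### A.1. *Entropy of a Sampling Map*

We use the following change-of-variables result (McCann 1997, Theorem 4.4; Ambrosio *et al.* 2008, Lemma 5.5.3). Let $u=\nabla\varphi\in\mathcal K$, and let $\nabla^2\varphi$ be the Alexandrov Hessian, which is the absolutely continuous part of the distributional Hessian. The law of $u$ has a density if and only if $\det\nabla^2\varphi>0$ $\gamma$-almost everywhere. In that case

$$h(u)=\frac n2\log(2\pi e)+\int\log\det\nabla^2\varphi\,d\gamma.\tag{A2}$$

**LEMMA A.1.** *Let $u,w\in\mathcal K$.*

*(i) For $a>0$ and $b\in\mathbb R^n$, $h(au+b)=h(u)+n\log a$.*

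*(ii) The function $h$ is upper semicontinuous and concave. If $h(u)$ and $h(w)$ are finite and $h(\frac{u+w}2)=\frac12(h(u)+h(w))$, then $h(u)=h(w)$.*

*(iii) For symmetric positive definite $\sigma$, the number $a=\langle\sigma u,e_0\rangle_\gamma$ is nonnegative, and*

$$h(u)\le n\log a+c_n-\log\det\sigma=h(a\sigma^{-1}e_0).$$

*Proof.* Part (i) is a linear change of variables.

For (ii), we have $h(u)=\frac n2\log2\pi+\frac12\|u\|^2-\mathrm{KL}(\text{law of }u\mid\gamma)$, and relative entropy is weakly lower semicontinuous. This gives upper semicontinuity. Concavity follows from (A2) and the strict concavity of $\log\det$ on positive definite matrices. Equality forces the two Hessians to agree almost everywhere, so the entropies agree.

For (iii), the distributional Hessian of $\varphi$ is a positive semidefinite measure. Gaussian integration by parts, with smooth cutoffs increasing to $1$, therefore gives

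$$\sqrt n\,a=\int\sigma u(\xi)\cdot\xi\,\gamma(d\xi)\ge\int\operatorname{tr}(\sigma\nabla^2\varphi)\,d\gamma\ge0.$$

The eigenvalues of $\sigma\nabla^2\varphi$ are nonnegative. The arithmetic-geometric mean inequality and Jensen's inequality yield $\int\log\det(\sigma\nabla^2\varphi)\,d\gamma\le n\log(a/\sqrt n)$. Now apply (A2). □

### A.2. *Estimates for Admissible Policies*

**LEMMA A.2.** *Fix $x>0$.*

*(i) For $u\in\mathcal A(x)$, the process $Y=ZX^u$ is a nonnegative local martingale.*

*(ii) The family $\{Q^u:u\in\mathcal A(x)\}$ is bounded in probability.*

*(iii) The family $\{h(u)^+:u\in\mathcal A(x)\}$ is uniformly integrable under $\mathbb P_\lambda$.*

*Proof.* Integration by parts gives $dY=Z\,dM^u-ZX^u\rho\cdot dW$. This proves (i) and shows that $d[Y]^c=Z^2\|\sigma u-X^u\rho\|^2dt$.

Apply Itô's formula to $Y/(1+Y)$, which takes values in $[0,1]$. The jump corrections are nonpositive by concavity. After localization we obtain

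$$\mathbb E\int q_t\,dt\le1,\qquad q:=\frac{Z^2\|\sigma u-X^u\rho\|^2}{(1+Y)^3}.\tag{A3}$$

The maximal inequality gives $\mathbb P(\sup_tY_t\ge b)\le x/b$. Also $\inf_tZ_t>0$ almost surely. Part (ii) now follows from

$$Q^u\le2\sup_t\frac{(1+Y_t)^3}{Z_t^2}\int q_t\,dt+2\sup_t\frac{Y_t^2}{Z_t^2}\int|\rho_t|^2dt.$$

For (iii), put $\Gamma=1+Y+q$. Since $e_0$ is a unit vector orthogonal to constants,

$$\langle\sigma u,e_0\rangle_\gamma\le\|\sigma u-X^u\rho\|\le\Gamma^2/Z.$$

Lemma A.1(iii) gives

$$h(u)\le2n\log^+(\Gamma/\lambda)+\big(2n\log\lambda-n\log Z+c_n-\log\det\sigma\big).$$

The bracket does not depend on $u$ and is $\mathbb P_\lambda$-integrable by Assumption 3. By (A3), $\int(\Gamma/\lambda)\,d\mathbb P_\lambda\le1+(1+x)T$. Hence $\log^+(\Gamma/\lambda)$ is bounded in $L^2(\mathbb P_\lambda)$, uniformly in $u$. □

### A.3. *Compactness of Policies*

**LEMMA A.3.** *For any sequence $u^k\in\mathcal A(x)$, there are $w^k\in\operatorname{conv}(u^k,u^{k+1},\dots)$ and $u\in\mathcal A(x)$ such that $\|w^k_t-u_t\|\to0$ a.e., and $X^{w^k}_T$ converges almost surely to a limit not exceeding $X^u_T$.*

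*Proof. Step 1: the limit policy.* Any sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge almost everywhere in $[0,\infty]$ (Delbaen and Schachermayer 1994, Lemma A1.1). We may therefore assume that $X^{u^k}\to X^\infty$ almost everywhere for $\mathbb P\otimes(dt+\delta_T)$. The limit is finite by Fatou's lemma, since $\mathbb E[Z_tX_t^{u^k}]\le x$. Thus $X^\sharp=\sup_kX^{u^k}$ is finite a.e.

By (A3), the sequence $\sigma u^k-X^{u^k}\rho$ is bounded in the Hilbert space with squared norm

$$\mathbb E\int Z_t^2(1+Z_tX_t^\sharp)^{-3}\,\|\cdot\|^2\,dt.$$

Weak compactness, Mazur's lemma and passage to a subsequence give forward convex combinations that converge a.e. Let $w^k\in\mathcal A(x)$ be the corresponding combinations of the policies, and put $X^k=X^{w^k}$.

We still have $X^k\to X^\infty$. Hence $w^k$ converges a.e. to a predictable $\mathcal K$-valued process $u$. By Fatou's lemma and Lemma A.2(ii), $Q^u\le\liminf_kQ^{w^k}<\infty$ almost surely. So $u$ is a policy.

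*Step 2: drifts and brackets converge.* Put $\delta^k=\|\sigma(w^k-u)\|$. For any measurable process $b\ge0$ with $\int b^2dt<\infty$ almost surely,

$$\int\delta^kb\,dt\le\int(\delta^k\wedge1)\,b\,dt+\Big(\int(\delta^k)^2dt\Big)^{1/2}\Big(\int b^2\mathbf 1_{\{\delta^k>1\}}dt\Big)^{1/2}.$$

The first and last integrals on the right tend to zero almost surely. The middle one is bounded in probability. Hence $\int\delta^kb\,dt\to0$ in probability.

Write $X^k-X^u=I^k+M^k$, where $M^k=M^{w^k}-M^u$ and $I^k$ is the drift. Taking $b=|\rho|$ shows that $\sup_t|I_t^k|\to0$ in probability.

Let $L$ be a bounded martingale, and let $\ell$ be the density of the absolutely continuous part of $\langle L\rangle$. By (3) and the Kunita–Watanabe inequality,

$$|d\langle M^k,L\rangle|\le\delta^k\sqrt{(1+\kappa)\ell}\;dt.$$

Thus $\langle M^k,L\rangle$ is continuous and also tends to zero uniformly in probability.

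*Step 3: no wealth is lost in the limit.* Fix a time $t$ at which $X^k_t\to X_t^\infty$ almost surely. This covers $T$ and almost every $t$. Fix $j$, put $\tau=\tau_j(u)$, and take $F\in\mathcal F_t$ with $F\subseteq\{\tau\ge t\}$. Let $L_s=\mathbb P(F\mid\mathcal F_s)$. Since $F\in\mathcal F_{t\wedge\tau}$, we have $L_{t\wedge\tau}=\mathbf 1_F$.

For $\varepsilon>0$, let

$$\theta_k=\tau\wedge\inf\{s:|I^k_s|+|\langle M^k,L\rangle_s|\ge\varepsilon\}.$$

By Step 2, $\mathbb P(\theta_k=\tau)\to1$. On $[0,\theta_k]$,

$$M^kL-\langle M^k,L\rangle\ \ge\ (X^k-X^u)L-\varepsilon\ \ge\ -\sup_{s\le\tau}|X_s^u|-\varepsilon.$$

The left side is a local martingale starting at zero, and the right side is integrable. The stopped left side is therefore a supermartingale. Using $X^k\ge0$, we get

$$\mathbb E\big[X_t^k\mathbf 1_F\mathbf 1_{\{\theta_k=\tau\}}\big]\le\mathbb E\big[(X^kL)_{t\wedge\theta_k}\big]\le\mathbb E\big[(X^uL)_{t\wedge\theta_k}\big]+\varepsilon.$$

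Apply Fatou's lemma on the left and dominated convergence on the right, and then let $\varepsilon\downarrow0$. This gives $\mathbb E[X_t^\infty\mathbf 1_F]\le\mathbb E[X_t^u\mathbf 1_F]$. Since $F$ and $j$ are arbitrary, $X^\infty_t\le X^u_t$ almost surely.

*Step 4: admissibility.* Step 3 and right continuity give $X^u\ge0$. Since $\widehat C$ is closed, $(X_t^\infty,u_t(\xi))\in\widehat C$ almost everywhere. Adding the cash $X_t^u-X_t^\infty$ preserves this constraint. □

### A.4. *Averaging out Sampling Noise*

Suppose $N^u$ is a square-integrable martingale and $L$ is a bounded $\mathbb G$-martingale. Then

$$\mathbb E[N^u_TL_T]=\mathbb E\sum_j\Delta L_{T_j}\big(u_{T_j}(\xi_j)-\bar u_{T_j}\big)\cdot\Delta R_{T_j}=0.\tag{A4}$$

The first equality holds because $[B^i,L]=0$ by independence. The sum is absolutely integrable by the Kunita–Watanabe inequality. Each term has mean zero because $\xi_j$ is independent of $\mathcal G_T\vee\mathcal F_{T_j-}$.

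**LEMMA A.4.** *Let $u\in\mathcal A(x)$.*

*(i) There is a classical strategy $w\in\mathcal A(x)$ with $X^w_T\ge\mathbb E[X^u_T\mid\mathcal G_T]$. Consequently $\mathbb E[U(X^u_T)]\le V^c(x)$.*

*(ii) Suppose $\nu=0$ and $C=\mathbb R^n$. Let $\mathbb G'$ be the usual augmentation of the filtration generated by $\mathbb G$ and $B^0$. Let $s$ be the $\mathbb G'$-predictable projection of $\langle\sigma u,e_0\rangle_\gamma$. Then some $w\in\mathcal A(x)$ has the form $w=\bar w+s\sigma^{-1}e_0$ and satisfies $X^w_T\ge\mathbb E[X^u_T\mid\mathcal G'_T]$.*

*Proof.* (i) Put $u^k=u\mathbf 1_{[0,\tau_k(u)]}\in\mathcal A(x)$. Let $b^k$ be the $\mathbb G$-predictable projection of $\sigma\bar u^k$, and put $w^k=\sigma^{-1}b^k$. Jensen's inequality gives $\mathbb E\int(1+\kappa)|b^k|^2dt\le k$, so $M^{w^k}$ is square integrable. We claim that

$$X_t^{w^k}=\mathbb E[X_t^{u^k}\mid\mathcal G_t].\tag{A5}$$

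Because $\mathbb G$-martingales are $\mathbb F$-martingales, conditioning an $\mathcal F_r$-measurable variable on $\mathcal G_t$, $t\ge r$, is the same as conditioning it on $\mathcal G_r$. Fubini's theorem then gives (A5) for the drift terms.

For the martingale terms, let $L$ be a bounded $\mathbb G$-martingale. The process $\langle R,L\rangle$ is $\mathbb G$-predictable, so (A4) gives

$$\mathbb E[M_T^{u^k}L_T]=\mathbb E\int\bar u^k\cdot d\langle R,L\rangle=\mathbb E\int w^k\cdot d\langle R,L\rangle=\mathbb E[M_T^{w^k}L_T].$$

Thus $M_T^{w^k}=\mathbb E[M_T^{u^k}\mid\mathcal G_T]$, and conditioning on $\mathcal G_t$ proves (A5).

By (A5), $X^{w^k}\ge0$. The pair $(X_t^{u^k},\sigma_t\bar u_t^k)$ lies in the closed convex cone $\{(c,\sigma_ta):(c,a)\in\widehat C\}$. This cone is $\mathcal G_t$-measurable, so it also contains the conditional expectation of the pair. Hence $w^k\in\mathcal A(x)$.

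Apply Lemma A.3 to $(w^k)$. The limit $w$ is classical, being an a.e. limit of classical strategies. Conditional Fatou's lemma gives

$$X_T^w\ge\liminf_k\mathbb E[X^u_{\tau_k(u)}\mid\mathcal G_T]\ge\mathbb E[X_T^u\mid\mathcal G_T].$$

The utility inequality follows from Jensen's inequality.

(ii) Repeat the argument with $\mathbb G'$, whose martingales are also $\mathbb F$-martingales. Take $w^k=\sigma^{-1}(b^k+s^ke_0)$, where $b^k$ and $s^k$ are the $\mathbb G'$-predictable projections of $\sigma\bar u^k$ and $\langle\sigma u^k,e_0\rangle_\gamma$. By Lemma A.1(iii), $s^k\ge0$, so $w^k$ is $\mathcal K$-valued.

A bounded $\mathbb G'$-martingale has zero bracket with $B^i$ for $i\ge1$. Its brackets with $W$ and $B^0$ are $\mathbb G'$-predictable. Hence (A5) holds with $\mathbb G'$. Finally, $s^k\uparrow s$, so the limit from Lemma A.3 has the stated form. □

### A.5. *Proofs of Theorem 3.1 and Corollary 3.2*

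*Uniform integrability.* Add a constant to $U$ so that $U(1)=0$. Then $U^+(y)\le U(1+y)$. By Lemma A.4(i), the family $\{U^+(X_T^u):u\in\mathcal A(x)\}$ is bounded in $L^1$ by $V^c(1+x)$.

Suppose this family is not uniformly integrable. Then there are $\varepsilon>0$, policies $u^j\in\mathcal A(x)$ and disjoint events $F_j$ with $\mathbb E[U^+(X_T^{u^j})\mathbf 1_{F_j}]\ge\varepsilon$. Since $u^1+\dots+u^k\in\mathcal A(1+kx)$,

$$V^c(1+kx)\ge\mathbb E\Big[U\Big(1+\sum_{j\le k}X_T^{u^j}\Big)\Big]\ge k\varepsilon.$$

This contradicts Assumption 2.

*Part (a): existence.* The last paragraph and Lemma A.2(iii) give $V(x)<\infty$. Let $u^0\in\mathcal A(x_0)$ be the policy in Assumption 3, and take $0<\varepsilon<x/x_0$. Started from $x$, the policy $\varepsilon u^0$ has wealth at least $x-\varepsilon x_0>0$ and a finite entropy term. So $V(x)>-\infty$.

By linearity of wealth and Lemma A.1(ii), the objective is jointly concave in $(x,u)$. Apply Lemma A.3 to a maximizing sequence. The combinations $w^k$ are again maximizing. Call their limit $u^*$. The positive parts of both integrands in (4) are uniformly integrable, so Fatou's lemma and upper semicontinuity give

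$$\limsup_k\mathbb E[U(X_T^{w^k})]\le\mathbb E[U(X_T^*)],\qquad\limsup_k\int h(w^k)\,d\mathbb P_\lambda\le\int h(u^*)\,d\mathbb P_\lambda.$$

Thus $u^*$ is optimal.

*Part (a): uniqueness.* Let $u$ and $w$ be optimal. Their midpoint is also optimal, so equality holds in both concavity inequalities. Strict concavity of $U$ gives $X_T^u=X_T^w$. Lemma A.1(ii) gives $h(u_t)=h(w_t)$ a.e.

Fix $t$ and let $F=\{X_t^u>X_t^w\}$. Follow $u$, but switch to $w$ after time $t$ on $F$. After the switch, wealth equals $X^w+(X_t^u-X_t^w)$, so the new policy is admissible. Its entropy term is unchanged. Its terminal wealth is unchanged off $F$ and strictly larger on $F$. Optimality forces $\mathbb P(F)=0$.

By symmetry and right continuity, $X^u=X^w$. The continuous quadratic variation of their difference is $\int\|\sigma(u-w)\|^2dt$, so $u=w$ a.e.

*Part (b).* Finiteness and concavity follow from the above, and monotonicity follows by adding cash. For $a>0$, the policy $au^*$ belongs to $\mathcal A(ax)$. Hence

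$$V(ax)\ge\mathbb E[U(aX_T^*)]+\int h(u^*)\,d\mathbb P_\lambda+D\log a,\tag{A6}$$

with equality at $a=1$. By concavity,

$$\mathbb E[X_T^*U'(2X_T^*)]\le\mathbb E[U(2X_T^*)-U(X_T^*)]<\infty.$$

The additional hypothesis then makes $X_T^*U'(X_T^*/2)$ integrable. By dominated convergence, the right side of (A6) has derivative $\mathbb E[X_T^*U'(X_T^*)]+D$ at $a=1$. A concave function touched from below by a differentiable function is differentiable at that point, with the same derivative.

*Part (c).* Apply Lemma A.4(ii) to $u^*$ to obtain $w=\bar w+s\sigma^{-1}e_0$. By Jensen's inequality, $\mathbb E[U(X_T^w)]\ge\mathbb E[U(X_T^*)]$.

Put $a=\langle\sigma u^*,e_0\rangle_\gamma$. Since $\lambda$ is $\mathbb G'$-predictable, $s$ is the $\mathbb P_\lambda$-conditional expectation of $a$ given the $\mathbb G'$-predictable sets. Lemma A.1 and Jensen's inequality give

$$\int h(u^*)\,d\mathbb P_\lambda\le\int(n\log a+c_n-\log\det\sigma)\,d\mathbb P_\lambda\le\int h(w)\,d\mathbb P_\lambda.$$

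So $w$ is optimal, and $u^*=w$ by uniqueness. Finiteness of the entropy gives $s>0$ a.e. The wealth equation follows from (2).

*Part (d).* For a classical $w$ and $0<\varepsilon<1$, the policy $(1-\varepsilon)u^*+\varepsilon w$ is admissible. By Lemma A.1(i), its entropy is $h(u^*)+n\log(1-\varepsilon)$. Optimality of $u^*$ gives

$$\mathbb E\left[\frac{U\big(X_T^*+\varepsilon(X_T^w-X_T^*)\big)-U(X_T^*)}{\varepsilon}\right]\le-D\,\frac{\log(1-\varepsilon)}{\varepsilon}.\tag{A7}$$

The quotient is at least $U(X_T^w)-U(X_T^*)$, which is integrable. As $\varepsilon\downarrow0$, it increases to $U'(X_T^*)(X_T^w-X_T^*)$. Monotone convergence proves (5) and also gives $\mathbb E[U(X_T^w)]-\mathbb E[U(X_T^*)]\le D$. Taking the supremum over $w$ gives the upper bound in (6). The lower bound is Lemma A.4(i).

*Part (e).* For $U=\log$ and $\varepsilon\le\frac12$, the quotient in (A7) is at least $-2\log2$ for every classical $w$. Monotone convergence gives $\mathbb E[X_T^w/X_T^*]-1\le D$. Jensen's inequality gives the cost bound. □

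*Proof of Corollary 3.2.* If $V^c(x)<\infty$, then Assumption 2 holds by scaling, and Theorem 3.1 applies.

Suppose $V^c(x)=\infty$. Take $u\in\mathcal A(x)$ with a finite entropy term. For classical $w$, the policy $(u+w)/2$ has a finite entropy term that does not depend on $w$. Its expected utility is at least $\mathbb E[U(X_T^w/2)]$, whose supremum over $w$ is infinite. □

### A.6. *Proof of Theorem 4.1*

Since $\mathbb E\int|\rho|^2dt<\infty$, the variable $\sup_t|\log Z_t|$ is integrable. Lemma A.2(i) and Jensen's inequality give

$$V^c(x)\le\log x+\frac12\mathbb E\int|\rho_t|^2dt.\tag{A8}$$

So Assumption 2 holds and Theorem 3.1 applies.

*Step 1: passing to portions.* If $J(u)>-\infty$, then $X_T^u>0$. Since $ZX^u$ is a nonnegative supermartingale, $\inf_tX_t^u>0$. Then $z=u/X^u_-$ is a policy whose samples lie in $C$, and $\Delta M^z>-1$.

Conversely, any such $z$ defines an admissible policy $u=X_-z$ with $X=x\,\mathcal E(\int_0^\cdot\sigma\bar z\cdot\rho\,dt+M^z)$. In both cases,

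$$\log\frac{X_t}x=M_t^z+\int_0^t\sigma\bar z\cdot\rho\,ds-A_t,\qquad A_t=\frac12\int_0^t\|\sigma z\|^2ds+\sum_{s\le t}\chi(\Delta M_s^z).\tag{A9}$$

We claim that $\mathbb E[\log X_T]>-\infty$ if and only if $\mathbb E[A_T]<\infty$, and that $M^z$ is then a uniformly integrable martingale.

From $|\sigma\bar z\cdot\rho|\le\frac14\|\sigma z\|^2+|\rho|^2$ we obtain

$$\log\frac{X_t}x+\frac12A_t-\int|\rho|^2ds\ \le\ M_t^z\ \le\ \log\frac{X_t}x+\frac32A_t+\int|\rho|^2ds.\tag{A10}$$

The maximal inequality for $ZX$ shows that $\sup_t\log^+X_t$ is integrable.

If $\mathbb E[A_T]<\infty$, then $M^z$ has an integrable upper bound and is a submartingale. So $M^z_T$ is integrable, and so is $\log X_T$.

If instead $\log X_T$ is integrable, the supermartingale property and Jensen's inequality give $\log(Z_tX_t)\ge\mathbb E[\log(Z_TX_T)\mid\mathcal F_t]$. By (A10), the negative part of $M^z$ is then of class (D), so $M^z$ is a supermartingale. The left inequality in (A10) now gives $\mathbb E[A_T]<\infty$.

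In either case both bounds apply, so $M^z$ is of class (D). This proves the claim.

*Step 2: the objective.* Suppose $\mathbb E[A_T]<\infty$. Let $\eta(dt)=n\lambda_t\,dt+\delta_T(dt)$, whose total mass $m_T$ is bounded. Since $h(u)=h(z)+n\log X_-$,

$$J(u)=\mathbb E\int\log X_t\,\eta(dt)+\mathbb E\int\lambda_th(z_t)\,dt.$$

We integrate each term of (A9) against $\eta$. The process $f$ is the optional projection of $\eta([t,T])$. Thus any adapted process $P$ of integrable variation with $P_0=0$ satisfies $\mathbb E\int P_t\,\eta(dt)=\mathbb E\int f_t\,dP_t$.

For the martingale term,

$$\mathbb E\int M_t^z\,\eta(dt)=\mathbb E[M_T^zm_T]=\mathbb E\int f_t\,\sigma_t\bar z_t\cdot\beta_t\,dt.$$

To obtain the last equality, stop at $\tau_k(z)$ and apply (A4) with $L=m$. Then let $k\to\infty$, using uniform integrability of $M^z$ and $\mathbb E\int(\|\sigma z\|^2+|\beta|^2)\,dt<\infty$.

The definition of $\nu^f$ and the independence of the marks give

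$$\mathbb E\int f_t\,dA_t=\mathbb E\int f_t\,\alpha_t(z_t)\,dt,\tag{A11}$$

where

$$\alpha_t(z)=\frac12\|\sigma_tz\|^2+\iint\chi(z(\xi)\cdot y)\,\nu_t^f(dy)\gamma(d\xi).$$

All terms in (A11) are nonnegative, so it holds in $[0,\infty]$ for every policy $z$. Collecting terms, we find

$$J(u)=(1+D)\log x+\mathbb E\int G_t(z_t)\,dt,\qquad G_t(z)=f_{t-}\int g_t(z(\xi))\,\gamma(d\xi)+\lambda_th(z).\tag{A12}$$

*Step 3: pointwise maximization.* The function $g_t$ is concave and is bounded above by a strictly concave quadratic. Hence $\Psi_t<\infty$. For the optimal portions $z^*=u^*/X^*_-$, the process $G_t(z_t^*)$ is integrable. So, a.e., $g_t$ is finite on a subset of $C$ of positive volume, and $\Psi_t>0$.

The density $\phi_t$ has a finite second moment, and $g_t\phi_t$ is integrable. For $z\in\mathcal K$ with samples in $C$ and $G_t(z)>-\infty$,

$$G_t(z)=\lambda_t\log\Psi_t-\lambda_t\,\mathrm{KL}(\text{law of }z\mid\phi_t).$$

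Thus the sampling map $z_t^\circ\in\mathcal K$ of $\phi_t$ maximizes $G_t$. It is predictable by the measurability noted in section 3.1.

*Step 4: admissibility of the maximizer.* For $z\in\mathcal K$,

$$\int g(z)\,d\gamma\le|\rho+\beta|^2-\tfrac12\alpha(z).$$

Lemma A.1(iii) and the inequality $n\lambda\log r\le r^2/8+\frac{n\lambda}2\log(4n\lambda)$ give

$$\lambda h(z)\le\tfrac14\alpha(z)+\lambda\Big(\tfrac n2\log(4n\lambda)+c_n-\log\det\sigma\Big).$$

The process $f$ is bounded and at least $1$. Therefore $G(z)\le-\frac14f\alpha(z)+b$ a.e., for an integrable process $b$ that does not depend on $z$.

Since $G(z^\circ)\ge G(z^*)$, it follows that $\mathbb E\int f\alpha(z^\circ)\,dt<\infty$. Hence $z^\circ$ is a policy. By (A11), its process $A$ is integrable, which also forces $\Delta M^{z^\circ}>-1$.

Steps 1 and 2 now apply to $z^\circ$. By (A12) it yields an optimal policy, and uniqueness gives $z^\circ=z^*$. This proves (a)–(c). Taking expectations in (A9) proves (d).

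In case (e), completing the square gives $\phi_t=\mathcal N\big(\sigma_t^{-1}(\rho_t+\beta_t),(\lambda_t/f_{t-})\sigma_t^{-2}\big)$. Therefore

$$\int g_t^0\phi_t\,da=\frac12\Big(|\rho_t|^2-|\beta_t|^2-\frac{n\lambda_t}{f_{t-}}\Big).$$

The classical wealth $x/Z$ attains equality in (A8), and (8) follows. □

### A.7. *Proof of Proposition 4.2*

(a) Martingale representation gives $df=-n\lambda\,dt+f\beta\cdot dW$, with $f_0=1+D$ and $f_T=1$. Itô's formula for $\log f$ yields

$$\log(1+D)=\mathbb E\int\Big(\frac{n\lambda_t}{f_t}+\frac12|\beta_t|^2\Big)dt.$$

Combining this with (8), we have

$$\mathrm{Cost}=\log(1+D)-\frac12\,\mathbb E\int\frac{n\lambda_t}{f_t}\,dt.$$

Two applications of Jensen's inequality give

$$\mathbb E\int\frac{n\lambda_t}{f_t}\,dt\le\mathbb E\int\frac{n\lambda_t}{1+n\int_t^T\lambda_s\,ds}\,dt=\mathbb E[\log(1+n\Lambda)]\le\log(1+D).$$

This proves (9). Both inequalities are equalities if $\Lambda$ is deterministic. Otherwise the last one is strict.

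(b) For small $\varepsilon>0$, choose $F\in\mathcal G_{T/2}$ with $\mathbb P(F)=\varepsilon$. Put $\lambda_t=\varepsilon+c\,\mathbf 1_F\mathbf 1_{(T/2,T]}(t)$, with $c>0$ chosen so that $n\mathbb E[\Lambda]=D$. Then $n\Lambda\le n\varepsilon T+(D/\varepsilon)\mathbf 1_F$, so

$$\mathbb E[\log(1+n\Lambda)]\le n\varepsilon T+\varepsilon\log(1+D/\varepsilon)\to0\quad\text{as }\varepsilon\downarrow0.$$

By (9), the cost tends to $\log(1+D)$.

For $a>0$, the utility $a\log x$ with temperature $\lambda$ has the same optimizer as $\log x$ with temperature $\lambda/a$. The supremum of its cost is therefore $a\log(1+D/a)$, which tends to $D$ as $a\to\infty$. The matching upper bound is (6).

(c) Every classical wealth process is a supermartingale, so $V^c(x)=\log x$. Put $\theta_t=\lambda_t/f_t$. Under $\phi_t$, the variable $b=ra/\theta_t$ has density proportional to

$$\exp\Big(-\sum_ib_i-\frac{\theta_t|b|^2}{2r^2}\Big),\qquad b\in[0,\infty)^n.$$

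We have $-g_t^0(a)\ge\theta_t\sum_ib_i$. By dominated convergence, the mean of the right side tends to $n\theta_t$ as $r\to\infty$. Theorem 4.1(d) and Fatou's lemma give

$$\liminf_{r\to\infty}\mathrm{Cost}\ge\int\frac{n\lambda_t}{f_t}\,dt=\log(1+D).$$

The matching upper bound is (7). □
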